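# Confidence sequences for a heavy-tailed mean under unknown volatility: a dichotomy and the optimal width

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance is infinite, Catoni-type confidence sequences (CSs) need a known bound on a moment of order $1+\alpha<2$, and they shrink with exponent $\alpha/(1+\alpha)$. We study processes $X_t=\mu+\sigma_t\varepsilon_t$ with arbitrary predictable volatility and i.i.d. centered innovations of arbitrary law. We construct a single CS that has finite-sample coverage for all of them and takes no input except the error level $\delta$.

For stationary ergodic data, a dichotomy holds whenever the volatility is a function of past observations or has a moment-determinate law. If the data are i.i.d., no valid procedure is informative. Otherwise, for every innovation law, the width of our CS in a fixed neighborhood of $\mu$ is almost surely $\mathcal O(\sqrt{(\log\log t)/t})$. A Stieltjes class of the lognormal law shows that determinacy cannot be dropped. When the volatility is a function of past observations, we also compute the leading constant. For smooth symmetric laws and a class of skewed laws, including stable laws with two heavy tails, it is optimal among all valid procedures when $\log\log t\ll\log(1/\delta)\ll t$.

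*Keywords:* heavy-tailed distribution, confidence sequence, conditional heteroskedasticity, semiparametric efficiency, moment problem.

## 1. Introduction

Existing CSs for a heavy-tailed mean tolerate dependence, but their widths are those of the independent case. We show that in the standard volatility model the independent case is the exception, and we determine what can be achieved elsewhere. We begin with the known results on CSs, turn to related work in econometrics, and then list the new results.

We write $y^\pm=\max(\pm y,0)$. The *width* $|A|$ of a set $A\subset\mathbb R$ is its diameter, with $|\varnothing|=0$. For $t\geqslant3$ put
$$B(t,\delta)=\sqrt{2\,(\log\log t+\log(1/\delta))/t}.$$
A sequence $\delta_t\in(0,1)$ is *admissible* if $\log(1/\delta_t)=o(t)$. Constant sequences are admissible.

### 1.1. Confidence sequences under infinite variance

**Definition 1.1.** Sets $\mathrm{CI}_t\subset\mathbb R$, each determined by $X_1,\dots,X_t$, form a $(1-\delta)$-CS for $\mu$ if $\mathsf P[\mu\in\mathrm{CI}_t\text{ for all }t\geqslant1]\geqslant1-\delta$. They need not be intervals. □

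Wang and Ramdas (2023) turned the estimator of Catoni (2012) into a CS under two assumptions, in which $\alpha$ and $\nu_\alpha$ are known. We take $0<\alpha<1$.

**(A1)** $\mathsf E[X_t\mid\mathcal F_{t-1}]=\mu$.

**(A2)** $\mathsf E[|X_t-\mu|^{1+\alpha}\mid\mathcal F_{t-1}]\leqslant\nu_\alpha$.

Fang et al. (to appear) and Wei et al. (2024) sharpened the construction with the calibration of Bhatt et al. (2022). The stitched CS of Wei et al. (2024, Theorem 3.7 and Remark 3.8) has width $\mathcal O(((\log\log t)/t)^{\alpha/(1+\alpha)})$ almost surely.

This theory appears to be final. The exponent is optimal (Devroye et al., 2016), and so is the fixed-time constant (van Parys and Zwart, 2026). Some prior information is necessary (Bahadur and Savage, 1956; Hammouda et al., 2026). All of these lower bounds, however, are proved with i.i.d. data.

Our starting point is the process that Wei et al. (2024, Example 2.1) use to illustrate dependence:
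$$X_t=\mu+c\,(1+\mathbf 1_{\{X_{t-1}>\mu\}})\,\varepsilon_t,\tag{1.1}$$
where the $\varepsilon_t$ are i.i.d. Student variables with two degrees of freedom. The i.i.d. lower bounds move the mean by hiding a rare large value in the noise. In (1.1), this would move the conditional mean by different amounts in the two regimes, contradicting (A1). So the usual obstruction is absent from such models.

### 1.2. Relation to inference under heteroskedasticity

It is known that a varying scale can identify a location parameter. Newey and Steigerwald (1997) and Noh and Lee (2016) use this with parametric volatility, and Chen and Khan (2003) use it in a selection model. Christoffersen and Diebold (2006) observe that predictable volatility makes signs predictable unless the threshold is the mean.

The closest work is She et al. (2025). For heavy-tailed autoregressions with unspecified volatility and unknown median, they identify the intercept and estimate it at rate $t^{-1/2}$ by two-step quantile regression. Thus neither identification nor root-$t$ point estimation under regularity conditions is new here.

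Those results are asymptotic statements at a fixed law. We ask whether coverage can be guaranteed in finite samples over the whole model, for which processes the resulting sets can shrink, and what the smallest width is. To our knowledge, these questions have not been answered.

### 1.3. Our contributions

◇ We apply a bounded influence function to *pairs* of observations. The resulting statistic has no truncation bias, whatever the innovation law. This gives CSs that need no moment bound, symmetry or volatility model (Theorems 3.1 and 3.2).

◇ We prove the dichotomy stated in the abstract, without density or mixing assumptions (Theorems 3.4 and 3.5). Under (A2) it covers every stationary ergodic process in the model, including those with hidden volatility. Only the i.i.d. ones can force the exponent $\alpha/(1+\alpha)$ (Corollary 3.6).

◇ We introduce an information number $J(F)$ of the innovation law $F$. When the volatility is a function of past observations, the width is at most
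$$\frac{2+o(1)}{\sqrt{J(F)\,\mathsf{Var}(1/\sigma_0)}}\;B(t,\delta)$$
(Theorem 3.7). Theorem 3.9 gives matching lower bounds. For smooth symmetric laws, $J(F)$ is the Fisher information, and knowing the volatility would not help.

◇ We show that the iterated logarithm is necessary (Theorem 3.10). We also exhibit a dependent process with moment-indeterminate volatility for which no polynomial rate is possible (Example 4.3).

## 2. Problem set-up and preliminaries

### 2.1. Problem set-up

Coverage requires only the following assumption.

**(V)** $X_t=\mu+\sigma_t\varepsilon_t$, where $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. The variable $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and it has a fixed non-degenerate law $F$ with mean zero.

The filtration may be larger than the natural one, and $\mathcal F_0$ need not be trivial. The model contains (1.1), GARCH processes, stochastic volatility models, and every non-degenerate integrable i.i.d. sequence. A procedure is *honest* if it has its stated level under every law satisfying (V).

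Limits of widths are studied under an additional assumption.

**(E)** Assumption (V) holds for $t\in\mathbb Z$, the sequence $(\sigma_t,\varepsilon_t)$ is stationary and ergodic, and $\mathsf E\sigma_0<\infty$.

Observation starts at $t=1$. A variable without an index refers to time $0$, and a star denotes an independent copy of the process. We put $Y=X-\mu$ and let $\mathcal G$ be the sigma-algebra generated by $(X_t)_{t<0}$. The volatility is *observable* if $\sigma$ is $\mathcal G$-measurable; the rule that produces it remains unknown. Our main condition is the following.

**(P)** For some integer $k\geqslant1$, $\mathsf E\sigma^k<\infty$ and $\mathsf E[\sigma^k\mid\mathcal G]$ is not almost surely constant.

**Lemma 2.1.** *Assume (E). Suppose that the volatility is observable, or that $\sigma$ has finite moments of all orders that determine its law. If $(X_t)$ is not i.i.d., then (P) holds.*

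*Proof.* If (P) fails, then in either case the conditional law of $\sigma$ given $\mathcal G$ equals its marginal law. Hence $X$ is independent of $\mathcal G$, and by stationarity the sequence is i.i.d. □

### 2.2. Pair influence functions

Define
$$D(y,z)=y^+z^--y^-z^+=\tfrac12\,(y|z|-|y|z).$$
This function is antisymmetric, and $D(sy,uz)=suD(y,z)$ for $s,u>0$. Hence $D(s\varepsilon,u\varepsilon^*)$ has a symmetric law, however skewed $F$ is.

**Definition 2.2.** A *pair influence function* is an odd $C^1$ function $\psi:\mathbb R\to\mathbb R$ such that $\psi(x)=\int x^{\mathrm i\xi}\rho(\mathrm d\xi)$ for $x>0$, where $\rho$ is a complex measure on $\mathbb R$ of total variation at most $1$. □

One example is $\psi_0(x)=2x/(1+x^2)$, because $\psi_0(\mathrm e^u)=1/\cosh u$ is a characteristic function. Let $\mathcal C$ be the space of odd $C^\infty$ functions with compact support in $\mathbb R\setminus\{0\}$. By Fourier inversion, each member of $\mathcal C$ is a positive multiple of a pair influence function.

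Given $\psi$, regard $\mathbb H=L^2(|\rho|;\mathbb C^2)$ as a real Hilbert space. Put $\Phi(0)=0$ and
$$\Phi(y)(\xi)=|y|^{\mathrm i\xi}\,(\mathbf 1_{\{y>0\}},\mathbf 1_{\{y<0\}}),\qquad \omega(a,b)=\operatorname{Re}\int(a_1b_2-a_2b_1)\,\mathrm d\rho .$$
The map $\Phi$ is continuous away from $0$, and directly from the definitions,
$$\|\Phi(y)\|\leqslant1,\qquad|\omega(a,b)|\leqslant\|a\|\,\|b\|,\qquad\omega(\Phi(y),\Phi(z))=\psi(D(y,z)).\tag{2.1}$$
For each $\xi$, the vectors $\mathsf E\Phi(s\varepsilon)(\xi)=s^{\mathrm i\xi}\,\mathsf E\Phi(\varepsilon)(\xi)$, $s>0$, are parallel in $\mathbb C^2$. Therefore
$$\omega\big(\mathsf E\Phi(s\varepsilon),\mathsf E\Phi(u\varepsilon)\big)=0\qquad\text{for all }s,u>0.\tag{2.2}$$

We will use two elementary uniqueness facts.

**(F1)** A finite signed measure $\lambda$ on $(0,\infty)$ is zero if $\int\psi\,\mathrm d\lambda=0$ for all $\psi\in\mathcal C$. The same holds if $\int\psi'\,\mathrm d\lambda=0$ for all $\psi\in\mathcal C$, since $\lambda$ is then both finite and a multiple of Lebesgue measure.

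**(F2)** Let a function be holomorphic in a strip $0<\operatorname{Re}z<c$ and continuous on its closure. If it vanishes on a segment of the imaginary axis, then it is zero, by Schwarz reflection.

### 2.3. Martingale bounds and stitching

The next lemma is standard. It uses the stitching method of Howard et al. (2021) and, in part (ii), an inequality of the type in Fan et al. (2015). For $\gamma>1$ put
$$r(t,\delta)=4\sqrt{\frac{\log(2/\delta)+2\log(2+\log_2t)}{t}},\qquad s_\gamma(t,\delta,v)=\inf_{k\in\mathbb N}\Big\{\frac{v}{2(\gamma^k-1)}+\frac{\gamma^k}{t}\log\frac{2\gamma k^\gamma}{(\gamma-1)\delta}\Big\},$$
where $\mathbb N=\{1,2,\dots\}$.

**Lemma 2.3.** *Let $(Z_i)$ be adapted, with values in the unit ball of a separable Hilbert space, and let $M_t=t^{-1}\sum_{i\leqslant t}(Z_i-\mathsf E[Z_i\mid\mathcal F_{i-1}])$. Each of the following holds with probability at least $1-\delta$.*

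*(i) $\|M_t\|\leqslant r(t,\delta)$ for all $t$.*

*(ii) If the $Z_i$ are real, $|M_t|\leqslant s_\gamma(t,\delta,t^{-1}\sum_{i\leqslant t}Z_i^2)$ for all $t$.*

*Proof.* (i) A Hilbert-valued martingale with increments bounded by $2$ reaches norm $x$ within $n$ steps with probability at most $2\mathrm e^{-x^2/(8n)}$ (Pinelis, 1994, Theorem 3.5). Apply this to the block $2^k\leqslant t<2^{k+1}$ with $n=2^{k+1}$ and error $\delta/(k+2)^2$, and sum over $k\geqslant0$.

(ii) For $\lambda=\gamma^{-k}$, the processes $\prod_{i\leqslant t}(1\pm\lambda Z_i)\exp(\mp\lambda\mathsf E[Z_i\mid\mathcal F_{i-1}])$ are nonnegative supermartingales. Apply Ville's inequality to each, with error $(\gamma-1)\delta/(2\gamma k^\gamma)$. Then use $\log(1+x)\geqslant x-x^2/(2(1-\lambda))$ for $|x|\leqslant\lambda$. □

For admissible $\delta_t$ and fixed $c\in(0,1]$ and $v>0$, we have
$$\limsup_{t\to\infty}\frac{r(t,c\delta_t)}{B(t,\delta_t)}\leqslant4,\qquad\limsup_{t\to\infty}\frac{s_\gamma(t,c\delta_t,v)}{B(t,\delta_t)}\leqslant\gamma^2\sqrt v.\tag{2.3}$$
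For the second bound, choose $k$ with $\gamma^{k-1}\leqslant\sqrt v/B(t,\delta_t)<\gamma^k$. Then $k\to\infty$ and $k=\mathcal O(\log t)$.

## 3. Main results and proofs

Fix a pair influence function $\psi$. Let $w_i\in[-1,1]$ and $\theta_i>0$ be functions of $X_1,\dots,X_{i-1}$. For a candidate mean $m$, put $y_i=X_i-m$ and
$$T_t(m)=\frac1{t^2}\sum_{i,j\leqslant t}w_i\,\psi\big(\theta_i\theta_jD(y_i,y_j)\big).$$
Away from the data points, and everywhere if $\psi\in\mathcal C$,
$$T_t'(m)=\frac1{t^2}\sum_{i,j\leqslant t}w_i\theta_i\theta_j\,\psi'(\theta_i\theta_jy_iy_j)\,(|y_i|-|y_j|)\,\mathbf 1_{\{y_iy_j<0\}}.\tag{3.1}$$
By (2.1), $T_t(m)=\omega(\hat a_t(m),\hat b_t(m))$, where
$$\hat a_t(m)=\frac1t\sum_{i\leqslant t}w_i\Phi(\theta_iy_i),\qquad\hat b_t(m)=\frac1t\sum_{i\leqslant t}\Phi(\theta_iy_i).$$

Our first result is explicit and needs no stationarity. A bar denotes an average over $i\leqslant t$.

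**Theorem 3.1** (Pairwise CS). *The sets $\{m:|T_t(m)|\leqslant2r(t,\delta/2)\}$ form an honest $(1-\delta)$-CS.*

*Suppose that $\psi=\psi_0$ and $\theta_i\equiv\theta$, and define*
$$\Gamma_t(m)=\overline{w|y|}-\overline w\;\overline{|y|}-|\overline{wy}|-|\overline y|-12\,\overline{|y|\min(1,\theta|y|)}.$$
*Whenever $\Gamma_t(\mu)>0$, the part of the $t$-th set within distance $\Gamma_t(\mu)/56$ of $\mu$ has width at most $8r(t,\delta/2)/(\theta^2\Gamma_t(\mu))$.*

For small $\theta$ and large $t$, the main term of $\Gamma_t(\mu)$ is the sample covariance of $w_i$ and $|X_i-\mu|$. So $w_i$ should be a forecast of the volatility.

*Proof.* Take $m=\mu$. Let $a_t,b_t$ be obtained from $\hat a_t,\hat b_t$ by replacing the $i$-th term with its conditional expectation given $\mathcal F_{i-1}$. By (V), both are linear combinations of vectors $\mathsf E\Phi(s\varepsilon)$. So (2.2) gives $\omega(a_t,b_t)=0$ on every sample path, and
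$$T_t(\mu)=\omega(\hat a_t-a_t,\hat b_t)+\omega(a_t,\hat b_t-b_t).\tag{3.2}$$
Coverage follows from (2.1) and two applications of Lemma 2.3(i).

For the width, put
$$S(m)=\frac2{t^2}\sum_{i,j\leqslant t}w_iD(y_i,y_j)=\overline{wy}\;\overline{|y|}-\overline{w|y|}\;\overline y.$$
Away from the data points, $S'(m)\geqslant\overline{w|y|}-\overline w\,\overline{|y|}-|\overline{wy}|-|\overline y|$. With $g_i=\min(1,\theta|y_i|)$, we have
$$|2-\psi_0'(\theta^2y_iy_j)|\leqslant3\min(1,\theta^2|y_iy_j|)\leqslant3(g_i+g_j).$$
By (3.1) and Chebyshev's sum inequality,
$$|\theta^{-2}T_t'(m)-S'(m)|\leqslant6\big(\overline{g|y|}+\overline g\;\overline{|y|}\big)\leqslant12\,\overline{g|y|}.$$
Thus $T_t'\geqslant\theta^2\Gamma_t$. Since $\Gamma_t$ is $28$-Lipschitz, $T_t'\geqslant\theta^2\Gamma_t(\mu)/2$ on the stated interval, and the bound follows. □

We now remove the need to choose $\psi$, $w$ and $\theta$, and we sharpen the threshold. A *tuning* is a tuple $(\psi,w,\theta,b^\circ,\gamma)$, where $b^\circ$ lies in the unit ball of $\mathbb H$ and $\gamma>1$. With $r=r(t,\delta/3)$, define
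$$v_t(m)=\frac1t\sum_{i\leqslant t}w_i^2\,\omega(\Phi(\theta_iy_i),b^\circ)^2,$$
$$R_t(m,\delta)=s_\gamma(t,\delta/3,v_t(m))+r\,\big(\|\hat a_t(m)\|+\|\hat b_t(m)-b^\circ\|+r\big).$$

A *step rule* is a function of the previous $d$ observations, for some $d$, that takes a constant rational value on each cell of a finite rectangular grid of $\mathbb R^d$ with rational cut points. Until enough observations are available, we set $w_i=0$ and $\theta_i=1$. There are countably many step rules, and they are dense in $L^1$ of any finite measure on $\mathcal G$.

Our *dictionary* is an enumeration of all tunings with the following components:

- $w$ and $\theta$ are step rules, and $\gamma$ is rational;
- $\psi$ lies in a fixed countable set of pair influence functions in $\mathcal C$, whose multiples are dense in $\mathcal C$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$;
- $b^\circ$ lies in a fixed countable dense subset of the unit ball of the corresponding $\mathbb H$.

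**Theorem 3.2** (Adaptive CS). *Let the superscript $(n)$ refer to the $n$-th tuning. The sets*
$$\mathrm{CI}_t(\delta)=\bigcap_{n\leqslant t}\Big\{m:\ |T_t^{(n)}(m)|\leqslant R_t^{(n)}\Big(m,\frac{\delta}{n(n+1)}\Big)\Big\}$$
*form an honest $(1-\delta)$-CS.*

*Proof.* By a union bound, it suffices to treat one tuning at level $\delta$. Rewrite (3.2) as
$$T_t(\mu)=\omega(\hat a_t-a_t,b^\circ)+\omega(\hat a_t-a_t,\hat b_t-b^\circ)+\omega(a_t,\hat b_t-b_t).$$
Apply Lemma 2.3(ii) to the first term, and Lemma 2.3(i) to $\hat a_t-a_t$ and $\hat b_t-b_t$, each with error $\delta/3$. Then $\|a_t\|\leqslant\|\hat a_t\|+r$, so $|T_t(\mu)|\leqslant R_t(\mu,\delta)$ for all $t$. □

The width analysis needs nothing stronger than the ergodic theorem. For $\psi\in\mathcal C$, put $y=X-m$, $y^*=X^*-m$ and
$$T(m)=\mathsf E\big[w\,\psi(\theta\theta^*D(y,y^*))\big],\qquad \dot T(m)=\mathsf E\big[w\theta\theta^*\psi'(\theta\theta^*yy^*)(|y|-|y^*|);\ yy^*<0\big].$$

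**Lemma 3.3.** *Under (E), the following holds almost surely for every tuning in the dictionary. The functions $T_t$ and $T_t'$ converge locally uniformly to the continuous functions $T$ and $\dot T$. If $F(\{0\})=0$, then along every sequence $m_t\to\mu$, the quantities $\hat a_t(m_t)$, $\hat b_t(m_t)$ and $v_t(m_t)$ converge to*
$$a_\infty=\mathsf E[w\Phi(\theta Y)],\qquad b_\infty=\mathsf E\Phi(\theta Y),\qquad v_\infty=\mathsf E[w^2\omega(\Phi(\theta Y),b^\circ)^2].$$

*Proof.* Almost surely, the empirical law of $(w_i,\theta_i,X_i)_{i\leqslant t}$ converges to the law of $(w,\theta,X)$, weakly and with first absolute moments. On this event, whenever $m_t\to m$, the same is true of the empirical law of $(w_i,\theta_i,X_i-m_t)$ and of its product with itself.

Both $T_t(m_t)$ and $T_t'(m_t)$ are integrals against this product. The integrands grow at most linearly, because $\theta$ is bounded. They are continuous, because $\psi'$ vanishes near $0$. This proves the first claim. The second follows from Skorokhod's representation, since $\Phi$ is bounded and continuous away from $0$. □

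**Theorem 3.4** (Parametric rate for every innovation law). *Assume (E) and (P). There are an open interval $U\ni\mu$ and a constant $C<\infty$, depending on the law of the process, such that almost surely*
$$\limsup_{t\to\infty}\frac{|\mathrm{CI}_t(\delta_t)\cap K|}{B(t,\delta_t)}\leqslant C\tag{3.3}$$
*for every compact $K\subset U$ and every admissible $\delta_t$. If the volatility is observable, $U$ can be taken to be the interior of the convex hull of the support of $X$.*

*Proof.* *Step 1: some tuning has $\dot T(\mu)\neq0$.* Take $\theta\equiv1$. The pair $(\varepsilon,\varepsilon^*)$ is exchangeable and independent of $(w,\sigma,\sigma^*)$. Hence
$$\dot T(\mu)=\mathsf E\big[w\,(\sigma-\sigma^*)\,|\varepsilon|\,\psi'(\sigma\sigma^*|\varepsilon\varepsilon^*|);\ \varepsilon\varepsilon^*<0\big].$$
Suppose that this vanishes throughout the dictionary. By density, it vanishes for all $\psi\in\mathcal C$ and all bounded $\mathcal G$-measurable $w$. By (F1), we may replace $\psi'(x)$ with $x^{\mathrm i\xi}$. This gives
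$$W(\mathrm i\xi)\;\mathsf E\big[|\varepsilon|\,|\varepsilon\varepsilon^*|^{\mathrm i\xi};\ \varepsilon\varepsilon^*<0\big]=0,\qquad W(z):=\mathsf E[w\sigma^{1+z}]\,\mathsf E\sigma^z-\mathsf E[w\sigma^z]\,\mathsf E\sigma^{1+z}.$$
The second factor is continuous and positive at $\xi=0$. So $W$ vanishes on a segment of the imaginary axis around $0$.

Let $k$ be as in (P). If $k\geqslant2$, apply (F2) in the strip $0<\operatorname{Re}z<k-1$. In all cases, $W(0)=\dots=W(k-1)=0$. Hence the ratio $\mathsf E[w\sigma^j]/\mathsf E\sigma^j$ is the same for $j=0,\dots,k$. Thus $\mathsf{Cov}(w,\sigma^k)=0$ for all $w$, which contradicts (P).

*Step 2: the local bound.* Fix a tuning with $\dot T(\mu)\neq0$. By Lemma 3.3, there are an open interval $U_0\ni\mu$ and $c>0$ such that $|T_t'|\geqslant c$ on $U_0$ for large $t$. By (2.3), the threshold of this tuning is $\mathcal O(B(t,\delta_t))$, uniformly in $m$. The mean value theorem gives (3.3) with $U=U_0$.

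*Step 3: observable volatility.* Let $m\neq\mu$ lie in the interior of the convex hull of the support of $X$. We claim that $T(m)\neq0$ for some tuning. Otherwise, density and (F1) give, for all bounded $\mathcal G$-measurable $w$,
$$0=2\,\mathsf E[wD(X-m,X^*-m)]=(m-\mu)\,\mathsf{Cov}(w,|X-m|).$$
So $\mathsf E[|X-m|\mid\mathcal G]$ is constant.

Suppose that $m>\mu$; the other case is symmetric. This conditional expectation equals $m-\mu+2h(\sigma)$, where $h(s)=\mathsf E(s\varepsilon+\mu-m)^+$. The function $h$ is strictly increasing where it is positive, and $\mathsf Eh(\sigma)>0$ by the choice of $m$. Hence $\sigma$ is constant, which contradicts (P).

By the claim and Lemma 3.3, a fixed neighborhood of $m$ is eventually disjoint from $\mathrm{CI}_t(\delta_t)$. By compactness, $\mathrm{CI}_t(\delta_t)\cap K$ eventually lies in any given neighborhood of $\mu$. Step 2 now applies. □

The next theorem shows that the restriction to $K$ and the dependence are both needed. Part (i) is in the spirit of Dufour (1997). Parts (ii) and (iii) are the arguments of Bahadur and Savage (1956) and Devroye et al. (2016), applied at a given law.

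**Theorem 3.5** (Obstructions). *Let $C_t$ be a confidence set of level $1-\delta$, determined by $X_1,\dots,X_t$.*

*(i) If $C_t$ is honest, it contains every $m\notin[\min_iX_i,\max_iX_i]$.*

*(ii) If $C_t$ is honest and the data are i.i.d. and satisfy (V), then $\mathsf P[m\in C_t]\geqslant1-\delta$ for every $m\in\mathbb R$.*

*(iii) Suppose that $C_t$ is valid under (V) and (A2). Let the data be as in (ii), with $\varrho:=\nu_\alpha^{1/(1+\alpha)}-\|X_1-\mu\|_{1+\alpha}>0$. Then $|C_t|\geqslant\varrho\,(2t)^{-\alpha/(1+\alpha)}$ with probability at least $1-4\delta$.*

*Proof.* (i) Fix $x_1,\dots,x_t<m$ and take $\sigma_i=m-x_i$. Let $\varepsilon_i$ equal $-1$ with probability $1-\eta$, and $(1-\eta)/\eta$ otherwise. This law has mean $m$ and produces the sample $(x_i)$ with probability $(1-\eta)^t$, which exceeds $\delta$ for small $\eta$. The other side is symmetric.

(ii) Let the $N_i$ be i.i.d. Bernoulli$(\eta)$, independent of the data. The i.i.d. sequence $X_i+\Delta N_i/\eta$ has mean $\mu+\Delta$. Hence $(1-\eta)^t\,\mathsf P[\mu+\Delta\notin C_t]\leqslant\delta$. Let $\eta\to0$.

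(iii) Take $\eta=1/(2t)$ and $\Delta=\pm\frac12\varrho\,\eta^{\alpha/(1+\alpha)}$. By Minkowski's inequality, the perturbed sequence satisfies (A2). Since $(1-\eta)^t\geqslant1/2$, each of the two points $\mu+\Delta$ is excluded with probability at most $2\delta$. □

Lemma 2.1 and Theorems 3.4 and 3.5(ii) give the dichotomy in the abstract. When (A2) is available, the restriction to $K$ disappears.

**Corollary 3.6.** *Intersect $\mathrm{CI}_t(\delta/2)$ with the stitched CS of Wei et al. (2024) at level $\delta/2$. The result is a $(1-\delta)$-CS under (V) and (A2). For every process that satisfies (E) and (A2) and is not i.i.d., with probability at least $1-\delta$ it covers $\mu$ at all times and has width $\mathcal O(\sqrt{(\log\log t)/t})$.*

*Proof.* By (A2), $\sigma$ is bounded, so its moments determine its law and (P) holds. The width of the stitched CS tends to zero almost surely. On its coverage event, it therefore eventually lies in a compact subset of $U$. Apply Theorem 3.4. □

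We turn to the constant. For $\psi\in\mathcal C$, put $\phi_\psi(y)=\mathsf E\psi(D(y,\varepsilon))$. This is a bounded $C^1$ function with bounded derivative
$$\phi_\psi'(y)=\mathsf E[\psi'(y\varepsilon)|\varepsilon|;\ y\varepsilon<0].$$
Adapting the variational definition of Fisher information in Huber (1981), define $J(F)\in(0,\infty]$ by
$$\frac1{J(F)}=\inf\Big\{\frac{\mathsf E\phi_\psi(\varepsilon)^2}{(\mathsf E\phi_\psi'(\varepsilon))^2}:\ \psi\in\mathcal C,\ \mathsf E\phi_\psi'(\varepsilon)\neq0\Big\}.$$
The set on the right is nonempty by (F1).

**Theorem 3.7** (Width constant). *Assume (E) and $F(\{0\})=0$. Let the volatility be observable and non-constant, with $\mathsf E\sigma^{-2}<\infty$. Then (3.3) holds with*
$$C=\frac2{\sqrt{J(F)\,\mathsf{Var}(1/\sigma)}}.$$

*Proof.* By Step 3 above, $\mathrm{CI}_t(\delta_t)\cap K$ eventually lies in any neighborhood of $\mu$. Fix a tuning in the dictionary with $\dot T(\mu)\neq0$, and apply the mean value theorem to $T_t$ between two points of this set. By Lemma 3.3 and (2.3), the left side of (3.3) is at most
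$$\frac{2\,\big(\gamma^2\sqrt{v_\infty}+4\|a_\infty\|+4\|b_\infty-b^\circ\|\big)}{|\dot T(\mu)|}.\tag{3.4}$$

Fix $\psi$ from the dictionary with $\mathsf E\phi_\psi'(\varepsilon)\neq0$. Consider the ideal choice
$$\theta=1/\sigma,\qquad b^\circ=\mathsf E\Phi(\varepsilon),\qquad\gamma=1,$$
where $w$ is a function of $\sigma$ with $|w|\leqslant1$, $\mathsf Ew=0$ and $\mathsf E[w/\sigma]\neq0$. Independence gives
$$a_\infty=0,\qquad b_\infty=b^\circ,\qquad v_\infty=\mathsf Ew^2\;\mathsf E\phi_\psi(\varepsilon)^2,\qquad\dot T(\mu)=-\mathsf E[w/\sigma]\;\mathsf E\phi_\psi'(\varepsilon).$$

Choose step rules $w^{(n)}\to w$ and $\theta^{(n)}\to1/\sigma$, almost surely and in $L^1((1+\sigma)\,\mathrm d\mathsf P)$. Approximate $b^\circ$ and $\gamma$ as well. Then $a_\infty$, $b_\infty$ and $v_\infty$ converge by bounded convergence. The integrand of $\dot T(\mu)$ is dominated by $\|\psi'\|_\infty\theta^{(n)}\theta^{(n)*}(|Y|+|Y^*|)$, which converges in $L^1$. So $\dot T(\mu)$ converges too.

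Hence (3.4) remains an upper bound at the ideal choice, where it equals
$$2\,\frac{\sqrt{\mathsf Ew^2}}{|\mathsf E[w/\sigma]|}\cdot\frac{\sqrt{\mathsf E\phi_\psi(\varepsilon)^2}}{|\mathsf E\phi_\psi'(\varepsilon)|}.$$
Take $w$ proportional to the centered version of $\min(1/\sigma,n)$ and let $n\to\infty$. The first ratio tends to $\mathsf{Var}(1/\sigma)^{-1/2}$. By density, the infimum of the second ratio over the dictionary is $J(F)^{-1/2}$. □

**Lemma 3.8.** *Let $F$ have an absolutely continuous density $f$, with score $\ell=-f'/f$ and Fisher information $I(F)=\mathsf E\ell(\varepsilon)^2<\infty$. Let $\mathcal N$ be the closure of $\{\phi_\psi:\psi\in\mathcal C\}$ in $L^2(F)$. Then $J(F)$ is the squared norm of the projection of $\ell$ onto $\mathcal N$. Moreover, $4f(0)^2\leqslant J(F)\leqslant I(F)$, and $J(F)=I(F)$ if $F$ is symmetric.*

*Proof.* Integration by parts gives $\mathsf E\phi_\psi'(\varepsilon)=\langle\phi_\psi,\ell\rangle$. This proves the first claim and the upper bound. Letting $\psi\to\operatorname{sgn}$ boundedly shows that $\mathbf 1_{\{y>0\}}-\mathsf P[\varepsilon>0]$ lies in $\mathcal N$. Its inner product with $\ell$ is $f(0)$, and its squared norm is at most $1/4$. This proves the lower bound.

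Let $F$ be symmetric. Then $\ell$ and all $\phi_\psi$ are odd, so it suffices to show that an odd $u\perp\mathcal N$ is zero. Such a $u$ satisfies $\mathsf E[u(|\varepsilon|)\psi(|\varepsilon\varepsilon^*|)]=0$ for all $\psi\in\mathcal C$. By (F1),
$$\mathsf E\big[u(|\varepsilon|)|\varepsilon|^{\mathrm i\xi}\big]\;\mathsf E|\varepsilon|^{\mathrm i\xi}=0\qquad\text{for all }\xi.$$
By (F2), the second factor is nonzero on a dense set. Hence the first factor vanishes identically, and $u=0$. □

The lower bounds use the following regularity conditions.

**(R1)** $F$ has a positive density $f$, and $g=\log f$ is $C^2$ with $g''$ bounded.

**(R2)** Condition (R1) holds and $g'$ is bounded. For some $\beta>1$, the function $f(y)(1+|y|)^{1+\beta}$ is bounded away from $0$ and $\infty$. The transform $M(z)=\mathsf E[\varepsilon^z;\varepsilon>0]$ satisfies $|M(z)|\geqslant c_1\mathrm e^{-c_2|z|}$, with $c_1>0$, on an open vertical strip containing $-1/2\leqslant\operatorname{Re}z\leqslant\beta/2$.

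Under (R1), integration by parts along points where $f'\to0$ gives $I(F)=-\mathsf Eg''(\varepsilon)<\infty$ and $\mathsf Eg'(\varepsilon)=0$.

**Theorem 3.9** (Optimality of the constant). *Assume the conditions of Theorem 3.7, together with one of the following:*

*(a) (R1) holds, and $H=I(F)$;*

*(b) (R2) holds, $\sigma$ is bounded away from zero, and $H=J(F)$.*

*Let $\delta_t\to0$ be admissible, and let $C_t$ be any honest confidence set of level $1-\delta_t$ at time $t$. For every $c\in(0,1)$, with probability tending to one, $C_t$ contains both points*
$$\mu\pm c\,\sqrt{\frac{2\log(1/\delta_t)}{t\,H\,\mathsf{Var}(1/\sigma)}}.$$
*Consequently, if $\log\log t=o(\log(1/\delta_t))$, the constant in Theorem 3.7 is optimal in case (b), and also in case (a) when $F$ is symmetric.*

*Proof.* Let $\mu+\Delta$ be one of the two points. Then $\Delta\to0$ and $t\Delta^2\to\infty$. Write $\sigma_i=\Sigma(X_{i-1},X_{i-2},\dots)$ with $\Sigma>0$ measurable. Put $\kappa=\mathsf E(1/\sigma)$ and $d_i=1/\sigma_i-\kappa$.

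Define a law $\mathsf Q$ that agrees with $\mathsf P$ on $(X_i)_{i\leqslant0}$, keeps the rule $\Sigma$, and for $i\geqslant1$ sets
$$X_i=\mu+\Delta+\sigma_iZ_i\big(e_i+\kappa\Delta(N_i/\eta-1)\big).\tag{3.5}$$
Here $\eta=t^{-2}$, the $N_i$ are i.i.d. Bernoulli$(\eta)$, and the $e_i$ are i.i.d. and centered. These variables are independent of each other and of the past. In case (a), take $Z_i=1$ and $e_i\sim F$. Then $\mathsf Q$ satisfies (V) with mean $\mu+\Delta$.

Let $q_i$ be the $\mathsf Q$-density of $(X_i-\mu)/\sigma_i$ given the past observations and $N_i=0$. Put $\Lambda=\sum_{i\leqslant t}\log(f(\varepsilon_i)/q_i(\varepsilon_i))$. For $t\geqslant2$, all of $N_1,\dots,N_t$ vanish with probability at least $1/2$. So honesty gives
$$\delta_t\geqslant\mathsf Q[\mu+\Delta\notin C_t]\geqslant\tfrac12\,\delta_t^{\,c}\;\mathsf P\big[\mu+\Delta\notin C_t,\ \Lambda\leqslant c\log(1/\delta_t)\big].$$
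It therefore suffices to prove that
$$\mathsf P[\Lambda\leqslant c\log(1/\delta_t)]\to1.\tag{3.6}$$

In case (a), $q_i(y)=f(y-\Delta d_i)$. By Taylor's formula,
$$\Lambda=\Delta\sum_{i\leqslant t}d_i\,g'(\varepsilon_i)-\frac{\Delta^2}2\sum_{i\leqslant t}d_i^2\,g''(\varepsilon_i)+\text{remainder}.$$
The remainder is $o(t\Delta^2)$ in $L^1$ by dominated convergence, since $g''$ is bounded and continuous and $\mathsf Ed_0^2<\infty$. The first term is a martingale with variance $\mathcal O(t\Delta^2)$. The ergodic theorem applies to the second. Hence, in probability,
$$\Lambda\sim\tfrac12\,t\Delta^2I(F)\,\mathsf{Var}(1/\sigma)=c^2\log(1/\delta_t),$$
which proves (3.6). Case (b) is completed in Appendix A. □

In case (a) the alternatives keep the rule $\Sigma$. The bound therefore applies even to a statistician who knows this rule and sees every $\sigma_i$.

For fixed $\delta$, the following result shows that the order is optimal. It is in the tradition of Farrell (1964) and Duchi and Haque (2024).

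**Theorem 3.10** (Necessity of the iterated logarithm). *Assume (V) and (R1), with the $\sigma_t$ uniformly bounded away from zero. For every honest $(1-\delta)$-CS $(C_t)$ and every neighborhood $K$ of $\mu$, with probability at least $1-2\delta$,*
$$\limsup_{t\to\infty}|C_t\cap K|\sqrt{t/\log\log t}>0.$$

*Proof.* Put $t_k=2^{k^2}$ and $\Delta_k=c\sqrt{(\log k)/t_k}$. It suffices to show that, with probability at least $1-\delta$, there is a rational $c>0$ such that $\mu+\Delta_k\in C_{t_k}$ infinitely often.

Suppose that the complementary event has probability greater than $\delta+2\eta$, where $\eta>0$. For any rational $c>0$, there is then a $k_0$ such that all the events
$$A_k=\{\mu+\Delta_j\notin C_{t_j}\text{ for }k_0\leqslant j\leqslant k\}$$
have probability greater than $\delta+2\eta$.

Let $\mathsf Q_k$ replace $\mu$ by $\mu+\Delta_k$, keeping $F$ and the conditional law of $\sigma_t$ given $(X_s,\sigma_s)_{s<t}$. By (R1), the Kullback–Leibler divergence of $\mathsf Q_k$ from $\mathsf P$ over $t$ steps is at most $Lt\Delta_k^2$, where $L$ does not depend on $c$. Choose $c$ with $Lc^2\leqslant\eta$.

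Since $t_{k-1}\Delta_k^2\to0$, Pinsker's inequality and honesty give $\mathsf Q_k[A_{k-1}\setminus A_k]\geqslant\eta$ for large $k$. The data-processing inequality then gives
$$\eta\,\log\frac1{\mathsf P[A_{k-1}\setminus A_k]}\leqslant\eta\log k+\log2.$$
So these disjoint events have probabilities at least $2^{-1/\eta}/k$, which is impossible. □

**Remark 3.11** (Scope). The gain comes from the common innovation law in (V). Suppose that validity is required under (A1) and (A2) alone, and that the data satisfy (A2) with a smaller constant. Then the proof of Theorem 3.5(iii) applies to dependent data too.

We have not determined the optimal constant for hidden volatility or for fixed $\delta$. For skewed laws satisfying only (R1), our upper and lower bounds differ by the factor $\sqrt{I(F)/J(F)}$. The dictionary is a theoretical device, and we make no claim about its performance at moderate sample sizes. □

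## 4. Examples

**Example 4.1** (Two regimes). In the stationary version of (1.1), $\sigma$ equals $c$ or $2c$ with equal probability, so $\mathsf{Var}(1/\sigma)=1/(16c^2)$. The density $f(y)=(2+y^2)^{-3/2}$ satisfies (R1), and $J(F)=I(F)=3/5$. The optimal constant is therefore
$$C=8c\sqrt{5/3}.$$

Now replace the Student law by the centered Pareto law with shape $1.8$, which Wei et al. (2024) also simulate. Then (A2) requires $\alpha<0.8$, so the exponent $\alpha/(1+\alpha)$ is below $4/9$. Corollary 3.6 gives the exponent $1/2$. □

**Example 4.2** (GARCH with skewed stable innovations). Let $F$ be a centered stable law of index $\beta\in(1,2)$ that is not totally skewed. We use the following classical facts (Zolotarev, 1986, Chapter 2). The density is smooth and positive, $f(y)\sim c_\pm|y|^{-1-\beta}$ as $y\to\pm\infty$ with $c_\pm>0$, and $f^{(n)}(y)=\mathcal O(|y|^{-1-\beta-n})$. With $p=\mathsf P[\varepsilon>0]$ and a scale $s>0$,
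$$M(z)=\pi^{-1}s^z\sin(\pi pz)\,\Gamma(z)\,\Gamma(1-z/\beta).$$
This function has no zeros in $|\operatorname{Re}z|<1$, so Stirling's formula gives (R2).

Let $\sigma_t=a_0+a_1|X_{t-1}-\mu|+a_2\sigma_{t-1}$, with positive coefficients and $a_1\mathsf E|\varepsilon|+a_2<1$. The stationary solution satisfies (E). Its volatility is observable, non-constant and at least $a_0$. By Theorems 3.7 and 3.9(b), the adaptive CS attains the optimal constant. □

**Example 4.3** (Moment determinacy cannot be dropped). Let $f$ be the Student density of Example 4.1. For $a\in\{0,1\}$, let $G_a$ be the law under which $\log\sigma$ has density
$$(2\pi)^{-1/2}\mathrm e^{-x^2/2}\,(1+a\sin2\pi x).$$
These laws belong to a Stieltjes class of the lognormal law and have the same moments (Heyde, 1963; Stoyanov, 2004).

Modify (1.1) by drawing $\sigma_t$ from $G_a$ with $a=\mathbf 1_{\{X_{t-1}>\mu\}}$. Then (E) holds. The process is not i.i.d., because $\mathsf E_a\sigma^{1/4}=\mathrm e^{1/32}(1+a\mathrm e^{-2\pi^2})$ depends on $a$. Nevertheless, all honest confidence sets $C_t$ of level $1-\delta$ satisfy
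$$\liminf_{t\to\infty}\mathsf P[\mu+t^{-1/n}\in C_t]\geqslant1-\delta\qquad\text{for every }n\in\mathbb N.\tag{4.1}$$

To prove this, put $\Delta=t^{-1/n}$. Given the past observations, $X_i-\mu-\Delta$ has density $p_a(y+\Delta)$, where $p_a(y)=\mathsf E_a[\sigma^{-1}f(y/\sigma)]$. Periodicity of the sine gives $\mathsf E_a[\sigma^{-k}h(\sigma)]=\mathrm e^{k^2/2}\,\mathsf E_ah(\mathrm e^{-k}\sigma)$ for integers $k$. Hence
$$\sum_{k=0}^n\frac{\Delta^k}{k!}\,p_a^{(k)}(y)=\mathsf E_a[\sigma^{-1}\tilde f(y/\sigma)],\qquad\tilde f(y):=\sum_{k=0}^n\frac{\Delta^k}{k!}\,\mathrm e^{k^2/2+k}f^{(k)}(\mathrm e^ky).$$
The function $\tilde f$ does not depend on $a$. Since $|f^{(k)}(\mathrm e^ky)|\leqslant C_kf(y)$, it is a probability density with finite mean for large $t$. Center it by mixing in an atom of mass $t^{-2}$ at a suitable point.

Use this innovation law with mean $\mu+\Delta$ and the same rule for $\sigma_t$. By Taylor's formula in $L^1$, each transition changes by $\mathcal O(\Delta^{n+1}+t^{-2})$ in total variation. The total over $t$ steps tends to zero, and honesty gives (4.1). □

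## Appendix A. Auxiliary proofs for skewed innovations

Assume (R2), and write $f_s(y)=|s|^{-1}f(y/s)$ for $s\neq0$. The tail condition gives
$$f_s/f\leqslant C\,(|s|^{-1}+|s|^\beta).\tag{A.1}$$

### A.1. The orthogonal complement of $\mathcal N$

**Lemma A.1.** *The space $\mathcal N^\perp$ is the closed linear span $\mathcal S$ of $\{f_s/f:s>0\}$ in $L^2(F)$.*

*Proof.* By (2.2), $\langle\phi_\psi,f_s/f\rangle=\mathsf E\psi(D(s\varepsilon,\varepsilon^*))=0$, so $\mathcal S\subset\mathcal N^\perp$. It remains to show that any $u$ orthogonal to both $\mathcal N$ and $\mathcal S$ is zero.

Put $\chi(s)=\mathsf E[u(s\varepsilon)u(\varepsilon)]$ for $s>0$. By (A.1) and the Cauchy–Schwarz inequality,
$$\mathsf E|u(s\varepsilon)u(\varepsilon)|\leqslant C\,(|s|^{-1/2}+|s|^{\beta/2}),\qquad s\neq0.\tag{A.2}$$
The right side is $F$-integrable in $s$, so the expectations below converge absolutely. The function $\chi$ is continuous, because dilations are locally uniformly bounded on $L^2(F)$ and act continuously on compactly supported continuous functions.

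Since $u\perp\mathcal N$, (F1) shows that the measure $A\mapsto\mathsf E[u(\varepsilon)\operatorname{sgn}\varepsilon;\,-\varepsilon\varepsilon^*\in A]$ vanishes on $(0,\infty)$. Also,
$$\mathbf 1_{\{\varepsilon>0\}}-\mathbf 1_{\{\varepsilon^*>0\}}=\operatorname{sgn}(\varepsilon)\,\mathbf 1_{\{\varepsilon\varepsilon^*<0\}}\quad\text{almost surely}.$$
Therefore, for every $s>0$,
$$\mathsf E[\chi(s\varepsilon^*);\varepsilon^*>0]=\mathsf E[u(s\varepsilon\varepsilon^*)u(\varepsilon);\varepsilon^*>0]=\mathsf E[u(s\varepsilon\varepsilon^*)u(\varepsilon);\varepsilon>0]=0.\tag{A.3}$$
The last equality follows by conditioning on $\varepsilon$ and using $u\perp\mathcal S$.

We now deconvolve. Let $\lambda$ be the law of $\log\varepsilon$ restricted to $\{\varepsilon>0\}$. For $v>0$, put
$$A_v(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=x}\frac{\mathrm e^{vz^2/2-zy}}{M(z)}\,\mathrm dz.$$
By (R2) and Cauchy's theorem, this does not depend on $x$ in a neighborhood of $[-1/2,\beta/2]$. Hence $|A_v(y)|\leqslant C_{x,v}\,\mathrm e^{-xy}$ for each such $x$, and
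$$\int|A_v(y)|\,(\mathrm e^{-y/2}+\mathrm e^{\beta y/2})\,\mathrm dy<\infty.$$
Taking Fourier transforms shows that $A_v*\lambda$ is the $N(0,v)$ density. Integrate (A.3), with $s=\mathrm e^y$, against $A_v$. By Fubini's theorem, $y\mapsto\chi(\mathrm e^y)$ has mean zero under $N(0,v)$. Letting $v\to0$ and using (A.2), we get $\mathsf Eu(\varepsilon)^2=\chi(1)=0$. □

### A.2. Proof of Theorem 3.9(b)

By Lemmas 3.8 and A.1, $J(F)$ is the squared distance from $\ell$ to $\mathcal S$. Since $\ell$ has mean zero, there is a finite sum
$$h=\sum_jh_j\,(f_{s_j}/f-1)\qquad\text{with}\qquad\|\ell-h\|^2<J(F)/c.$$
Choose $\Sigma$ bounded away from zero, so that the $d_i$ are bounded. Fix a constant $A$ with $A\geqslant|d_ih_j|$ for all $i,j$.

In (3.5), give $e_i$ the density
$$f-A|\Delta|\sum_j(f_{s_j}-f),$$
which is centered and, by (A.1), positive for small $\Delta$. Before drawing $(e_i,N_i)$, set $Z_i=s_j$ with probability $A|\Delta|-\Delta d_ih_j$, and $Z_i=1$ with the remaining probability. Then $\mathsf Q$ satisfies (V), with mean $\mu+\Delta$ and hidden volatility $\sigma_iZ_i$.

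Given $N_i=0$, the variable $(X_i-\mu)/\sigma_i$ equals $e_i+\Delta d_i$ on the default branch, and $s_je_i+\mathcal O(\Delta)$ on branch $j$. By (R2), $f$, each $f_{s_j}$ and their first two derivatives are $\mathcal O(f)$, uniformly under bounded shifts. Summing over the branches, the terms in $A|\Delta|$ cancel. Uniformly in $y$ and in the past, we obtain
$$q_i(y)/f(y)=1+\Delta d_i\,(\ell-h)(y)+\mathcal O(\Delta^2).$$

The variables $u_i=q_i(\varepsilon_i)/f(\varepsilon_i)-1$ are martingale differences under $\mathsf P$, and they are uniformly $\mathcal O(\Delta)$. Thus
$$\Lambda=-\sum_{i\leqslant t}u_i+\big(\tfrac12+\mathcal O(\Delta)\big)\sum_{i\leqslant t}u_i^2.$$
The first sum has variance $\mathcal O(t\Delta^2)$, and the ergodic theorem applies to the leading term of the second. Hence, in probability,
$$\frac{\Lambda}{\log(1/\delta_t)}\to\frac{c^2\,\|\ell-h\|^2}{J(F)}<c.$$
This proves (3.6). □

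## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bhatt, S., Fang, G., Li, P. and Samorodnitsky, G. (2022). Nearly optimal Catoni's M-estimator for infinite variance. *PMLR* 162.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.

Chen, S. and Khan, S. (2003). Semiparametric estimation of a heteroskedastic sample selection model. *Econometric Theory* 19.

Christoffersen, P. F. and Diebold, F. X. (2006). Financial asset returns, direction-of-change forecasting, and volatility dynamics. *Management Sci.* 52.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

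Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20.

Fang, G., Bhatt, S., Li, P. and Samorodnitsky, G. (to appear). Catoni-type confidence sequences under infinite variance. *Statist. Sinica*, doi:10.5705/ss.202024.0249.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. Roy. Statist. Soc. Ser. B* 25.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

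Huber, P. J. (1981). *Robust Statistics.* Wiley.

Newey, W. K. and Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. *Econometrica* 65.

Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. *Scand. J. Stat.* 43.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with non-zero median GARCH-type noises. arXiv:2506.11509.

Stoyanov, J. (2004). Stieltjes classes for moment-indeterminate probability distributions. *J. Appl. Probab.* 41A.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163.

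Wei, C., Stoyanov, J., Chen, Y. and Chen, Z. (2024). Improved Catoni-type confidence sequences for estimating the mean when the variance is infinite. arXiv:2409.04198, revised version.

Zolotarev, V. M. (1986). *One-dimensional Stable Distributions.* American Mathematical Society.
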